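# COUNTING THE LEADER'S STRATEGIES IN ERGODIC MARKOV CHAINS GAMES: STATE-FREE BOUNDS AND THE APPROXIMATION OF STACKELBERG/NASH EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

A leader and two followers each control a private ergodic finite Markov chain by a stationary strategy. They interact only through average costs in $[0,1]$. We ask how many strategies the leader has if cost differences of at most $\varepsilon$ are ignored. Let $\kappa_l=\tau_l\ln M_l$, where player $l$ has $M_l\ge2$ actions and mixing time at most $\tau_l$ under every stationary strategy. We prove that for $\varepsilon\le1/300$ the worst-case number is $\exp\Theta(\kappa_0(\kappa_1+\kappa_2)/\varepsilon^2)$, even though the number of states is unrestricted. A randomized two-step procedure, consisting of a prediction and a quadratic programming adjustment, lists representative strategies. It approximates both the pessimistic and the optimistic Stackelberg/Nash problem in time $\exp(O(\kappa^2/\varepsilon^2))$ times a fixed polynomial in the input length, where $\kappa=\max_l\kappa_l$. No convexity is assumed. The error $\varepsilon$ affects both the leader's cost and the followers' equilibrium tolerance. With exact followers, approximation to within a constant is NP-hard. Finally, the two values can be estimated in the same sense from a simulator, in time independent of the number of states.

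**Keywords:** Stackelberg games, Markov chains, metric entropy, mixing time, approximation scheme.

## 1. Introduction

Trejo, Clempner and Poznyak (2015) study a game in which a leader and two followers control independent ergodic Markov chains. They pass to occupation measures and apply a regularized extraproximal method. Their convergence analysis rests on convexity and a saddle-point property. However, the costs of these games are trilinear and in general are not jointly convex. Ergodicity serves in that work only to define the strategy polytopes.

This suggests a question: *does ergodicity itself make the game small?* A leader with $N$ states and two actions has $2^N$ deterministic strategies. How many are really different, as measured by the costs they produce against admissible strategies of the followers?

We show that the number is bounded independently of the state spaces, and we determine its worst-case logarithm up to an absolute factor (Theorems 1 and 5). Representatives can be listed by a randomized algorithm (Theorem 2). This gives an efficient polynomial-time approximation scheme for the min–max problem of Trejo *et al.* and for its optimistic version, when the mixing times and numbers of actions are bounded and the followers' tolerance may shift by $\varepsilon$ (Theorem 3). Under the same conditions, a random sample of bounded size determines both values (Theorem 4).

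For games with independent chains, Etesami (2022) proved that Nash equilibrium computation is PPAD-hard. His algorithms, and those of Qin and Etesami (2023), either control an averaged gap or need additional structure. With a common state, stationary equilibria are hard even at constant accuracy and discount (Daskalakis *et al.*, 2022). Commitment against several followers is hard already in normal form (Basilico *et al.*, 2020). For one follower with a tolerance, Gan *et al.* (2023) give a quasi-polynomial scheme. The general sampling technique of Althöfer (1994) and Lipton *et al.* (2003), applied to occupation measures, produces $(NM)^{O(\ln(NM)/\varepsilon^2)}$ candidates. We know of no earlier polynomial-time scheme for the Stackelberg/Nash problem in this class.

The closest state-free results concern a single objective. They cover dense constraint satisfaction (Alon *et al.*, 2003; Yaroslavtsev, 2014), free games, which have a common payoff and uncontrolled types (Aaronson *et al.*, 2014), and planning in one chain (Kearns *et al.*, 2002). Kearns *et al.* (2000) extend the last of these to finite-horizon Nash play with an observed state. Golowich (2026) gives conditional time lower bounds for free games and approximate Nash equilibria. Our lower bound is unconditional, but concerns the number of strategies.

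Several tools are borrowed. Lemma 2 combines a PAC-Bayesian estimate (McAllester, 1999) with the principle that imitating one distribution by another costs their relative entropy (Harsha *et al.*, 2010). Related covering bounds, which depend on the number of test points, are due to Zhang (2002). The double best reply in Section 4.2 comes from Aaronson *et al.* (2014), and the minimum-norm cutting scheme in Section 4.3 follows an idea of Haugazeau (1968).

Section 2 describes the chains and Section 3 formulates the problem. The method is given in Section 4 and analyzed in Section 5. Section 6 contains extremal examples, and Section 7 concludes.

## 2. Controllable Markov chains

The leader is player $0$ and the followers are players $1$ and $2$. Player $l$ has a finite state set $S_l$, an action set $A_l$ with $M_l\ge2$ elements, and transition probabilities $\pi^l_{(i,i'|k)}$. A *stationary strategy* $d$ chooses action $k$ with probability $d_{(k|i)}$ when the player's own state is $i$. It induces the matrix
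$$P_d(i,i')=\sum_k d_{(k|i)}\pi^l_{(i,i'|k)}.$$

Every $P_d$ is assumed irreducible and aperiodic, with stationary distribution $\mu_d$. We fix integers $\tau_l\ge1$ such that
$$\|P_d^{\tau_l}(i,\cdot)-P_d^{\tau_l}(i',\cdot)\|_{TV}\le\tfrac12\quad\text{for all }d,i,i'.\tag{1}$$
Such integers exist by compactness, and our algorithms receive them as input. By (1), $P_d^t$ contracts total variation distances by the factor $2^{-\lfloor t/\tau_l\rfloor}$. Put
$$\kappa_l=\tau_l\ln M_l\ge\ln2,\qquad\kappa=\max_l\kappa_l.$$

The *occupation measure* of $d$ is the probability vector $c_{(i,k)}=\mu_d(i)d_{(k|i)}$ on $\Omega_l=S_l\times A_l$. These vectors form the polytope
$$C_l=\Big\{c\ge0:\ \sum_{i,k}c_{(i,k)}=1,\ \ \sum_kc_{(i',k)}=\sum_{i,k}\pi^l_{(i,i'|k)}c_{(i,k)}\ \text{ for all }i'\Big\}.$$
We identify strategies with points of $C_l$. The occupation measure of the strategy that always chooses a uniformly random action is denoted by $q_l$.

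Player $j$ has a cost table $W^j:\Omega_0\times\Omega_1\times\Omega_2\to[0,1]$ and the average cost
$$\mathbf J^j(x,y,z)=\sum_{\omega_0,\omega_1,\omega_2}W^j(\omega_0,\omega_1,\omega_2)\,x_{\omega_0}y_{\omega_1}z_{\omega_2}.$$
We use this formula for arbitrary real vectors as well.

## 3. Formulation of the problem

### 3.1. Stackelberg–Nash values

For $x\in C_0$ and $w=(y,z)\in C_1\times C_2$, the followers' Nikaido–Isoda gap is
$$G(x,w)=\mathbf J^1(x,y,z)-\min_{y'\in C_1}\mathbf J^1(x,y',z)+\mathbf J^2(x,y,z)-\min_{z'\in C_2}\mathbf J^2(x,y,z').$$
For a *tolerance* $\eta\ge0$, let $E_\eta(x)=\{w:G(x,w)\le\eta\}$. This set is compact, and it is nonempty by Nash's theorem. Define
$$f^+_\eta(x)=\max_{w\in E_\eta(x)}\mathbf J^0(x,w),\qquad f^-_\eta(x)=\min_{w\in E_\eta(x)}\mathbf J^0(x,w),\qquad V^\pm_\eta=\inf_{x\in C_0}f^\pm_\eta(x).$$
The *pessimistic value* $V_0^+$ corresponds to the min–max problem of Trejo *et al.* (2015). The *optimistic value* is $V_0^-$.

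### 3.2. Distinguishable strategies

For $u\in\mathbb R^{\Omega_0}$, define the seminorm
$$\|u\|_0=\max_{j\in\{0,1,2\}}\ \max_{y\in C_1,\,z\in C_2}|\mathbf J^j(u,y,z)|.\tag{2}$$
Thus $\|x-x'\|_0\le\varepsilon$ means that replacing $x$ by $x'$ changes nobody's cost by more than $\varepsilon$, whatever strategies the followers use. The seminorms for the followers are defined symmetrically.

**Definition 1.** An *$\varepsilon$-net* of a set is a subset that comes within distance $\varepsilon$ of each of its points. We write $K(\varepsilon)$ for the least size of an $\varepsilon$-net of $C_0$ in the seminorm (2).

**Definition 2.** Consider two three-player games with compact strategy sets and continuous costs. They are *$\alpha$-close* if, for each player, there is a relation $\sim$ between that player's two strategy sets such that:

1. every strategy in either game is related to some strategy in the other;
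2. at componentwise related profiles, corresponding costs differ by at most $\alpha$.

When relations are composed, their errors add.

## 4. Two-step method for Markov chains

We describe the method for the leader. The followers are treated symmetrically. Assume without loss of generality that $1/\varepsilon$ is an integer, and set $\alpha=\varepsilon/9$. For $b\ge\ln2$, let $r(b)$ be any integer satisfying
$$64b\le\alpha^2r(b)\le69b.\tag{3}$$
One *round* consists of a prediction followed by an adjustment. Rounds are independent.

### 4.1. First half-step: prediction

Draw $r(\kappa_1+\kappa_2)$ independent points from $q_0$, and let $\hat x$ be their empirical distribution. In general $\hat x\notin C_0$.

### 4.2. Search for a separating cost

The adjustment uses the following subroutine. Its input $u$ is a difference of two probability vectors on $\Omega_0$. Repeat $T$ times:

1. Let $\hat y$ be the empirical distribution of $r(\kappa_2)$ independent draws from $q_1$.
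2. For each $j\in\{0,1,2\}$ and $\sigma=\pm1$, find a vertex $z$ of $C_2$ maximizing $\sigma\mathbf J^j(u,\hat y,\cdot)$. Then find a vertex $y$ of $C_1$ maximizing $\sigma\mathbf J^j(u,\cdot,z)$.

Among the linear forms $\varphi=\sigma\mathbf J^j(\cdot,y,z)$ so obtained, return one with the largest value of $\varphi(u)$.

### 4.3. Second half-step: quadratic programming adjustment

Let $|\cdot|$ denote the Euclidean norm, and put $Z_0=C_0$. For $t=0,1,\dots$:

1. If $Z_t$ is empty, end the round without output. Otherwise compute $x_t=\arg\min_{x\in Z_t}|x|^2$.
2. Apply the search to $u=x_t-\hat x$, obtaining $\varphi_t$.
3. If $\varphi_t(x_t-\hat x)\le4\alpha$, output $x_t$ and end the round. Otherwise set
$$Z_{t+1}=Z_t\cap\{x:\varphi_t(x-\hat x)\le3\alpha\}.$$

## 5. Convergence analysis

### 5.1. Auxiliary results

Write $\mathrm{KL}(x\|q)=\sum_\omega x_\omega\ln(x_\omega/q_\omega)$. The first lemma shows that mixing limits how far a player can steer the chain.

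**Lemma 1.** *Every $c\in C_l$ satisfies $\mathrm{KL}(c\|q_l)\le5\kappa_l$.*

*Proof.* Let $d$ generate $c$, and put $\mu=\mu_d$. Let $P$ and $\nu$ be the transition matrix and stationary distribution of the uniformly random strategy. We have $P_d\le M_lP$ entrywise. Hence, for $B\subset S_l$ and integers $t\ge0$,
$$\mu(B)\le(\nu P_d^{t\tau_l})(B)+2^{-t}\le e^{t\kappa_l}\nu(B)+2^{-t}.$$
For $B_t=\{i:\mu(i)>2e^{t\kappa_l}\nu(i)\}$, this gives $\mu(B_t)\le\frac12\mu(B_t)+2^{-t}$. Thus $\mu(B_t)\le\min(1,2^{1-t})$ and $\sum_{t\ge0}\mu(B_t)\le3$. Moreover,
$$\ln\frac{\mu(i)}{\nu(i)}\le\ln2+\kappa_l\sum_{t\ge0}\mathbf 1_{B_t}(i).$$
The ratio of $c$ to $q_l$ at $(i,k)$ is at most $M_l\mu(i)/\nu(i)$. Therefore $\mathrm{KL}(c\|q_l)\le\ln M_l+\ln2+3\kappa_l\le5\kappa_l$. ∎

**Lemma 2.** *Let $X,Y$ be nonempty compact sets of probability vectors on finite sets $\Omega,\Omega'$. Suppose that, for some probability vectors $q,q'$ and numbers $a,b\ge\ln2$,*
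$$\mathrm{KL}(x\|q)\le5a\quad(x\in X),\qquad\mathrm{KL}(y\|q')\le5b\quad(y\in Y).$$
*Let $F^0,F^1,F^2$ be bilinear forms on $\mathbb R^\Omega\times\mathbb R^{\Omega'}$ with coefficients in $[-1,1]$, and set $\|u\|=\max_j\max_{y\in Y}|F^j(u,y)|$. Fix $\alpha\in(0,1]$ and put $p=\exp(-700ab/\alpha^2)$. Let $\hat x$ be the empirical distribution of $r=r(b)$ independent draws from $q$, with $r(b)$ as in (3). Then:*

*(a) For every $x\in X$, $\Pr(\|\hat x-x\|\le\alpha)\ge p$.*

*(b) $X$ has a $2\alpha$-net with at most $1/p$ points.*

*(c) With probability at least $1-p^{-1}(1-p)^n$, every point of $X$ is within $3\alpha$ of one of $n$ independent copies of $\hat x$.*

*Proof.* Fix $x\in X$. First let $\tilde x$ be the empirical distribution of $r$ independent draws from $x$ itself, and put $u=\tilde x-x$. The Gibbs inequality
$$\sum_{\omega'}y_{\omega'}h_{\omega'}\le\mathrm{KL}(y\|q')+\ln\sum_{\omega'}q'_{\omega'}e^{h_{\omega'}}$$
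gives, for $\lambda>0$,
$$\lambda\|u\|\le5b+\ln\sum_{j}\sum_{\sigma=\pm1}\sum_{\omega'}q'_{\omega'}\exp\big(\lambda\sigma F^j(u,\delta_{\omega'})\big),$$
where $\delta_{\omega'}$ is a point mass. By Hoeffding's lemma, each exponential has mean at most $e^{\lambda^2/(2r)}$. Use Jensen's inequality and $\ln6\le3b$, and take $\lambda=4\sqrt{br}$:
$$\mathbb E\|u\|\le\frac{8b}{\lambda}+\frac{\lambda}{2r}=4\sqrt{b/r}\le\frac\alpha2.$$

Let $B\subset\Omega^r$ consist of the samples whose empirical distribution is within $\alpha$ of $x$. By Markov's inequality, $x^{\otimes r}(B)\ge1/2$. Data processing for the indicator of $B$ yields
$$5ra\ge\mathrm{KL}(x^{\otimes r}\|q^{\otimes r})\ge\tfrac12\ln\frac1{q^{\otimes r}(B)}-\ln2.$$
Hence $-\ln q^{\otimes r}(B)\le690ab/\alpha^2+2\ln2\le700ab/\alpha^2$, which proves (a).

If points of $X$ are pairwise more than $2\alpha$ apart, their events in (a) are disjoint. There are therefore at most $1/p$ such points. A maximal family is a $2\alpha$-net, which proves (b). For (c), apply (a) and a union bound to this net. ∎

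The law of $\hat x$ depends only on $q$ and $r$. In particular, the same law works for every admissible $Y$. This is the key to Theorem 4.

**Lemma 3.** *Put $p'=\exp(-700\kappa_1\kappa_2/\alpha^2)$. With probability at least $1-(1-p')^T$, the search of Section 4.2 returns a form with $\varphi(u)\ge\|u\|_0-2\alpha$.*

*Proof.* The forms $F^j=\mathbf J^j(u,\cdot,\cdot)$ have coefficients in $[-1,1]$. Choose $j,\sigma,y^*,z^*$ with $\sigma F^j(y^*,z^*)=\|u\|_0$, and write $F=\sigma F^j$. By Lemmas 1 and 2(a), each repetition satisfies
$$\max_{z\in C_2}|F(\hat y-y^*,z)|\le\alpha$$
with probability at least $p'$. In that event the computed vertices satisfy
$$F(y,z)\ge F(y^*,z)\ge F(\hat y,z)-\alpha\ge F(\hat y,z^*)-\alpha\ge\|u\|_0-2\alpha.\qquad∎$$

**Lemma 4.** *Let a second game, whose quantities are marked by primes, be $(\varepsilon/8)$-close to the given one. Then $|G-G'|\le\varepsilon/2$ at related profiles. For $x\sim x'$ and $\eta\ge0$, the set $E'_{\eta+\varepsilon/2}(x')$ is nonempty, and*
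$$f^+_\eta(x)-\tfrac\varepsilon8\le f'^{+}_{\eta+\varepsilon/2}(x')\le f^+_{\eta+\varepsilon}(x)+\tfrac\varepsilon8,\tag{4}$$
$$f^-_{\eta+\varepsilon}(x)-\tfrac\varepsilon8\le f'^{-}_{\eta+\varepsilon/2}(x')\le f^-_\eta(x)+\tfrac\varepsilon8.\tag{5}$$

*Proof.* Every deviation in one game has a related deviation in the other. Thus each of the four terms of $G$ changes by at most $\varepsilon/8$. It follows that every $w\in E_\eta(x)$ is related to a point of $E'_{\eta+\varepsilon/2}(x')$, and every point of the latter set is related to a point of $E_{\eta+\varepsilon}(x)$. Comparing the leader's costs gives (4) and (5). ∎

### 5.2. Main theorems

**Theorem 1.** *For every game of Section 2 and every $\varepsilon\in(0,1]$,*
$$\ln K(\varepsilon)\le2800\,\frac{\kappa_0(\kappa_1+\kappa_2)}{\varepsilon^2}.$$

*Proof.* Relative entropy is additive on products. By Lemma 1, we may apply Lemma 2 with
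$$X=C_0,\qquad Y=\{y\otimes z:y\in C_1,\ z\in C_2\},\qquad q=q_0,\qquad q'=q_1\otimes q_2,$$
with $a=\kappa_0$ and $b=\kappa_1+\kappa_2$, and with the forms given by the tables $W^j$. Its seminorm is then (2). Take $\alpha=\varepsilon/2$ in part (b). ∎

In the next two theorems all data are rational, and $L$ is the total bit length of the input.

**Theorem 2.** *Put $\alpha=\varepsilon/9$ and $p=\exp(-700\kappa_0(\kappa_1+\kappa_2)/\alpha^2)$. The outputs of $n$ rounds of the method belong to $C_0$. They fail to form an $\varepsilon$-net with probability at most*
$$p^{-1}(1-p)^n+n\big(1+|\Omega_0|/\alpha^2\big)(1-p')^T.\tag{6}$$
*Consequently, an $\varepsilon$-net with $\exp(O(\kappa_0(\kappa_1+\kappa_2)/\varepsilon^2))$ points can be computed with probability at least $0.99$ in time $\exp(O(\kappa^2/\varepsilon^2))L^{O(1)}$.*

*Proof.* We first bound the length of a round. Suppose that $x_{t+1}$ is computed. It lies in the convex set $Z_t$, whose point of least norm is $x_t$. Therefore
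$$|x_{t+1}|^2\ge|x_t|^2+|x_{t+1}-x_t|^2.$$
The coefficients of $\varphi_t$ lie in $[-1,1]$, so
$$\alpha<\varphi_t(x_t-x_{t+1})\le\sqrt{|\Omega_0|}\,|x_t-x_{t+1}|.$$
Since $|x_t|\le1$, a round makes at most $1+|\Omega_0|/\alpha^2$ searches.

By Lemmas 2(c) and 3, outside an event of probability at most (6), all searches succeed and every $x\in C_0$ is within $3\alpha$ of some prediction $\hat x$. Fix $x$ and consider that round. The point $x$ satisfies every added constraint, so the round has an output $x_t$. The stopping rule and Lemma 3 give $\|x_t-\hat x\|_0\le6\alpha$. Thus $\|x_t-x\|_0\le9\alpha=\varepsilon$.

The bound (6) falls below $0.005$ for some $n=O(p^{-1}\ln p^{-1})$ and $T=O(\ln(n|\Omega_0|/\alpha)/p')$. Each $\varphi_t$ is determined by vertices of $C_1$ and $C_2$, so its bit length is polynomial in $L$, independently of $t$. Predictions have denominators given by (3). Hence all the linear and convex quadratic programs have size polynomial in $L$ and $1/\varepsilon$, and can be solved exactly in polynomial time (Kozlov *et al.*, 1980). Finally, the vectors $q_l$ are obtained from linear systems, and all draws from them can be simulated by fair bits with total error below $0.005$. ∎

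**Remark 1.** This proof uses the chains only through Lemma 1. It applies to any explicitly described rational polytopes of probability vectors $C_l$, with known rational $q_l$ and bounds $\kappa_l\ge\ln2$ such that $\mathrm{KL}(c\|q_l)\le5\kappa_l$ on $C_l$.

**Theorem 3.** *Given $\eta\ge0$ and $\varepsilon\in(0,1]$, a randomized algorithm running in time $\exp(O(\kappa^2/\varepsilon^2))L^{O(1)}$ returns a leader strategy $x^+$ and a profile $(x^-,w^-)$ such that, with probability at least $0.9$,*
$$f^+_\eta(x^+)\le V^+_{\eta+\varepsilon}+\varepsilon,$$
$$G(x^-,w^-)\le\eta+\varepsilon,\qquad\mathbf J^0(x^-,w^-)\le V^-_\eta+\varepsilon.$$

*Proof.* Compute $(\varepsilon/24)$-nets for all three players. Consider the finite game whose strategies are the net points, with no further randomization. Relate a strategy to every net point within $\varepsilon/24$ of it. Changing one player at a time shows that the two games are $(\varepsilon/8)$-close. Each net point is related to itself.

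By enumeration, find a net point $x^+$ minimizing $f'^{+}_{\eta+\varepsilon/2}$. For any $x\in C_0$ and $x'\sim x$, inequality (4) gives
$$f^+_\eta(x^+)\le f'^{+}_{\eta+\varepsilon/2}(x^+)+\tfrac\varepsilon8\le f'^{+}_{\eta+\varepsilon/2}(x')+\tfrac\varepsilon8\le f^+_{\eta+\varepsilon}(x)+\tfrac\varepsilon4.$$
Taking the infimum over $x$ proves the first assertion.

Let $(x^-,w^-)$ minimize $\mathbf J^0$ among net profiles with $G'\le\eta+\varepsilon/2$. The remaining assertions follow from $|G-G'|\le\varepsilon/2$ and (5). ∎

**Remark 2.** As $\varepsilon\downarrow0$, the compact sets $E_{\eta+\varepsilon}(x)$ decrease to $E_\eta(x)$. Hence $f^+_{\eta+\varepsilon}(x)\downarrow f^+_\eta(x)$, and exchanging infima gives $V^+_{\eta+\varepsilon}\downarrow V^+_\eta$. With $\eta=0$, the guarantee for $x^+$ therefore tends to the exact min–max value.

For most tolerances there is also a uniform rate. Each $V^\pm_\eta$ is monotone in $\eta$ with values in $[0,1]$, so $\int_0^\infty|V^\pm_{\eta+\varepsilon}-V^\pm_\eta|\,d\eta\le\varepsilon$. The integrand thus exceeds $\sqrt\varepsilon$ only on a set of measure at most $\sqrt\varepsilon$.

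### 5.3. Estimation without reading the game

Suppose now that we know the action sets, the bounds $\tau_l$ and one state $s_l$ of each chain. A *query* either draws a successor of a given state–action pair or returns an entry of a cost table. A query, or the handling of a state name, counts as one operation. Put $\tau=\max_l\tau_l$ and $M=\max_lM_l$.

**Theorem 4.** *Given $\eta\ge0$ and $\varepsilon\in(0,1]$, one can compute numbers $v^+,v^-$ such that, with probability at least $0.9$,*
$$V^+_\eta-\varepsilon\le v^+\le V^+_{\eta+\varepsilon}+\varepsilon,\qquad V^-_{\eta+\varepsilon}-\varepsilon\le v^-\le V^-_\eta+\varepsilon.$$
*This takes $(M\tau/\varepsilon)^{O(\tau/\varepsilon)}$ queries and $\exp(O(\kappa^2/\varepsilon^4))$ operations, whatever the numbers of states.*

*Proof.* Set $\alpha=\varepsilon/224$ and $H_l=\lceil2\tau_l/\alpha\rceil$. We construct a finite game that is $28\alpha$-close to the given one.

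*Step 1: finite horizon.* Let $\bar C_l$ be the polytope of averages
$$\frac1{H_l}\sum_{t=0}^{H_l-1}\operatorname{Law}(s(t),a(t))$$
over all history-dependent randomized strategies started at $s_l$. We claim that $\bar C_l$ and $C_l$ are within Hausdorff distance $\alpha$ in total variation (compare Mannor and Tsitsiklis, 2005).

Running a stationary strategy gives a point of $\bar C_l$ whose distance from the occupation measure is at most $H_l^{-1}\sum_t2^{-\lfloor t/\tau_l\rfloor}\le\alpha$. Conversely, write $\bar c\in\bar C_l$ as $\bar c_{(i,k)}=\bar\mu(i)d_{(k|i)}$. Telescoping gives $\|\bar\mu P_d-\bar\mu\|_{TV}\le1/H_l$. Hence
$$\|\bar\mu-\mu_d\|_{TV}\le\sum_{t\ge0}\|(\bar\mu P_d-\bar\mu)P_d^t\|_{TV}\le2\tau_l/H_l\le\alpha,$$
so $\bar c$ is within $\alpha$ of the occupation measure of $d$. The game on the sets $\bar C_l$ is therefore $3\alpha$-close to the original.

*Step 2: sampled trees.* Independently for each player, build the sparse sampling tree of Kearns *et al.* (2002). Its root is labeled $s_l$. Every node of depth less than $H_l-1$ has, for each action, $m$ children labeled by independently sampled successors. The width $m$ is chosen below.

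Regard the tree as a controlled chain in which an action leads to a uniformly chosen one of its $m$ children. Let $\tilde C_l$ be its polytope of $H_l$-step average node–action laws, which is described by linear flow equations. Costs are evaluated at the labels. Until Step 4 we identify these laws with their images on $\Omega_l$.

Let $\bar q_l$ and $\tilde q_l$ be the points produced by uniformly random actions. Every point of $\bar C_l$ is at most $M_l^{H_l}\bar q_l$ entrywise, and the analogous bound holds for $\tilde C_l$. In both cases the relative entropy to the reference point is at most
$$H_l\ln M_l\le3\kappa/\alpha.\tag{7}$$

For a fixed linear form $h$ on $\mathbb R^{\Omega_l}$ with coefficients in $[-1,1]$, we have
$$\Pr\Big(\big|\max_{\bar C_l}h-\max_{\tilde C_l}h\big|>\alpha\Big)\le2(M_lm)^{H_l}\exp\Big(-\frac{m\alpha^2}{2H_l^2}\Big).\tag{8}$$
To see this, let $U_t$ be the optimal $t$-step total reward function for $h$ in the true chain, so that $|U_t|\le H_l$ for $t\le H_l$. Consider a non-leaf node of depth $t$ and an action, and condition on the node's label. By Hoeffding's inequality, the average of $U_{H_l-t-1}$ over the children differs from its expectation by more than $\alpha$ with probability at most $2\exp(-m\alpha^2/(2H_l^2))$. There are at most $(M_lm)^{H_l}$ such pairs. If no pair deviates, backward induction bounds the error at the root by $H_l\alpha$. Dividing by $H_l$ proves (8).

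*Step 3: replacing one player.* We replace $\bar C_l$ by $\tilde C_l$ for $l=0,1,2$ in turn, conditioning on the trees already used. Estimate (8) alone is insufficient, because the other players can adapt their strategies to the new tree. We overcome this with an auxiliary list of predictions drawn independently of it.

To simplify notation, write the player being replaced first. Let $\Theta$ be the set of tuples $(j,\sigma,\omega',\omega'')$, where $j\in\{0,1,2\}$, $\sigma=\pm1$, and $\omega',\omega''$ are state–action pairs of the other two players. Let $F$ be the bilinear form on $\mathbb R^\Theta\times\mathbb R^{\Omega_l}$ with coefficients $\sigma W^j(\omega,\omega',\omega'')$. Set
$$X=\operatorname{conv}\{\delta_{(j,\sigma)}\otimes y\otimes z\},\qquad Y=\bar C_l\cup\tilde C_l,$$
where $y,z$ range over the current strategy sets of the other players.

As reference point for $X$, take the product of the uniform law on $(j,\sigma)$ with those players' reference points. By (7) and convexity, the relative entropy on $X$ is at most $\ln6+6\kappa/\alpha$. For $Y$, take $(\bar q_l+\tilde q_l)/2$, which gives the bound $\ln2+3\kappa/\alpha$. Thus Lemma 2 applies with $a=b=2\kappa/\alpha$ and all three forms equal to $F$.

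By part (c), there is a random list of $n=\exp(O(\kappa^2/\alpha^4))$ probability vectors $\hat\xi$ on $\Theta$, independent of the tree of player $l$, with the following property. For each fixed tree, with probability at least $0.99$, every $\xi\in X$ has a list member satisfying
$$\max_{c\in Y}|F(\xi-\hat\xi,c)|\le3\alpha.$$

For each fixed list, apply (8) to the $n$ forms $F(\hat\xi,\cdot)$. Both $\ln n$ and $H_l$ are polynomially bounded in $\kappa/\alpha$. So some $m$ polynomial in $\kappa/\alpha$ makes the total failure probability at most $0.01$. With probability at least $0.98$ both events occur, and then
$$\Big|\max_{c\in\bar C_l}F(\xi,c)-\max_{\tilde c\in\tilde C_l}F(\xi,\tilde c)\Big|\le7\alpha\quad\text{for all }\xi\in X.$$

For $c\in\bar C_l$, the minimax theorem now gives
$$\min_{\tilde c\in\tilde C_l}\max_{\xi\in X}F(\xi,c-\tilde c)=\max_{\xi\in X}\Big[F(\xi,c)-\max_{\tilde c\in\tilde C_l}F(\xi,\tilde c)\Big]\le7\alpha.$$
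The same holds with the two polytopes interchanged. Moreover,
$$\max_{\xi\in X}F(\xi,c-\tilde c)=\max_{j,y,z}|\mathbf J^j(c-\tilde c,y,z)|.$$
Hence the games before and after the replacement are $7\alpha$-close. After three replacements, the tree game is $24\alpha$-close to the original with probability at least $0.94$.

*Step 4: solving the sampled game.* Each tree has at most $(M_lm)^{H_l}$ node–action pairs. Building the trees and reading their cost tables takes $(M\tau/\varepsilon)^{O(\tau/\varepsilon)}$ queries. Round the entries to within $\alpha$, keeping them in $[0,1]$.

By (7) and Remark 1, we can compute $\alpha$-nets for all three players of the rounded tree game with probability at least $0.97$. The logarithm of its size is $O((\kappa/\alpha)\ln(\kappa/\alpha))$, so this takes $\exp(O(\kappa^2/\alpha^4))$ operations.

The resulting finite game is close to the original with total error $24\alpha+\alpha+3\alpha=\varepsilon/8$. Let $v^\pm$ be its values at tolerance $\eta+\varepsilon/2$, found by enumeration. Taking infima in (4) and (5) completes the proof. ∎

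## 6. Extremal examples

### 6.1. A leader with many distinguishable strategies

The exponent in Theorem 1 has the correct order in all parameters simultaneously.

**Theorem 5.** *For all integers $\tau_l\ge1$, $M_l\ge2$ and every $\varepsilon\in(0,1/300]$, there is a game with strictly positive transition probabilities, satisfying (1), for which*
$$\ln K(\varepsilon)\ge10^{-7}\,\frac{\kappa_0(\kappa_1+\kappa_2)}{\varepsilon^2}.$$

*Proof.* Assume $\kappa_1\ge\kappa_2$. Player 2 has one state and does not affect the costs.

For $l=0,1$, a state consists of a *type* from a finite set and a word over $A_l$ of length at most $\tau_l$. A word of length $\tau_l$ is *complete*. With probability $1/(\tau_l+1)$ the chain resets. Otherwise it appends the chosen action to an incomplete word and leaves a complete word unchanged. A reset chooses a uniform type with the empty word with probability $1-\zeta$, and a uniform state with probability $\zeta$.

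The probability of no reset in $\tau_l$ steps is
$$\theta_l=\Big(\frac{\tau_l}{\tau_l+1}\Big)^{\tau_l}\in\Big(\frac1e,\frac12\Big],$$
so (1) holds. First take $\zeta=0$. Any map $\psi$ from types to complete words is implemented by the stationary strategy that spells the assigned word. In the stationary regime the word is complete with probability $\theta_l$. Conditionally on this, the type is uniform and the word is its image under $\psi$.

Put $B=\lfloor\kappa_1/\ln2\rfloor$ and $D=\lfloor(300\varepsilon)^{-2}\rfloor$. The leader's types are the pairs $(g,u)\in\{1,\dots,B\}\times\{1,\dots,D\}$. The types of follower 1 are all functions $\chi(g,u,\mathbf a)\in\{\pm1\}$, where $\mathbf a\in A_0^{\tau_0}$. Fix a surjection $\beta:A_1^{\tau_1}\to\{\pm1\}^B$. If the two players' words $\mathbf a,\mathbf b$ are complete, every player pays
$$\tfrac12+\tfrac12\beta_g(\mathbf b)\chi(g,u,\mathbf a).$$
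Otherwise every player pays $1/2$.

Suppose that two maps $\psi,\psi'$ of the leader differ at more than $BD/8$ types. Let $h_g\le D$ of these types have first coordinate $g$. For uniform $\chi$,
$$R_g(\chi)=\sum_u\big[\chi(g,u,\psi(g,u))-\chi(g,u,\psi'(g,u))\big]$$
is a sum of $2h_g$ independent signs. Since $\mathbb ER_g^4\le3(\mathbb ER_g^2)^2$, Hölder's inequality gives
$$\mathbb E|R_g|\ge\sqrt{2h_g/3}\ge\sqrt{2/3}\;h_g/\sqrt D.$$
Let the follower of type $\chi$ spell a word $\mathbf b$ with $\beta_g(\mathbf b)R_g(\chi)=|R_g(\chi)|$ for all $g$. Against this strategy, the costs of $\psi$ and $\psi'$ differ by
$$\frac{\theta_0\theta_1}{2BD}\sum_g\mathbb E|R_g|>\frac{\sqrt{2/3}}{16e^2\sqrt D}>\frac1{150\sqrt D}\ge2\varepsilon.\tag{9}$$

The maps $\psi$ are strings of length $BD$ over an alphabet of size $Q=e^{\kappa_0}\ge2$. A Hamming ball of radius $BD/8$ contains at most $2^{0.55BD}Q^{BD/8}\le Q^{3BD/4}$ strings. Greedy selection therefore gives at least $Q^{BD/4}$ maps that pairwise satisfy (9).

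Only finitely many strategies are involved. Their stationary distributions are unique by (1), and hence continuous in $\zeta$. The strict separations thus persist for a small $\zeta>0$, which makes all transition probabilities positive. No net point can be within $\varepsilon$ of two selected strategies, so $\ln K(\varepsilon)\ge\kappa_0BD/4$. Finally, $B\ge(\kappa_1+\kappa_2)/4$ and $D\ge1/(180000\,\varepsilon^2)$. ∎

**Remark 3.** As in Kearns *et al.* (2002), exponential dependence on $\tau$ cannot be removed from Theorem 4. Give the leader the chain above with one type and small $\zeta$. Compare the constant cost $1$ with a cost that vanishes at one hidden complete word and equals $1$ elsewhere. The values differ by more than $1/3$ at every tolerance, and distinguishing the two cases requires $\Omega(M_0^{\tau_0})$ queries.

### 6.2. Exact followers

The shift in tolerance cannot simply be dropped. The following statement is close in spirit to the hardness results of Letchford *et al.* (2009) for Bayesian games.

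**Proposition 1.** *There is an absolute constant $\varepsilon_1>0$ such that approximating either $V_0^+$ or $V_0^-$ within $\varepsilon_1$ is NP-hard, even if $\tau_l=1$ and $M_l=2$ for all $l$.*

*Proof.* Take a graph with $n$ vertices and $m\ge1$ edges. Regardless of actions, the leader's next state is a uniform vertex and the next state of follower 1 is a uniform ordered edge $(u,v)$. Player 2 has one state, has constant cost and affects nobody. Let $d_v$ be the probability that the leader uses action 1 at $v$.

Follower 1 either declines, at cost $1/2$, or accepts, at cost
$$\frac12+\frac14\Big(\frac2{3n}-\mathbf 1[\omega_0=(u,1)]+\mathbf 1[\omega_0=(v,1)]\Big).$$
Acceptance is optimal exactly when $d_u-d_v\ge2/3$, and uniquely so when the inequality is strict. The leader pays $0$ upon acceptance and $1$ otherwise.

Every accepted ordered edge goes from $\{v:d_v>1/2\}$ to its complement. Conversely, if $d$ is the indicator of one side of a cut, precisely the ordered edges leaving that side are accepted. Hence
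$$V_0^+=V_0^-=1-\frac{\operatorname{MaxCut}}{2m}.$$
We have $\operatorname{MaxCut}\ge m/2$, and approximating it within some constant factor greater than $1$ is NP-hard (Håstad, 2001). The claim follows. ∎

## 7. Conclusion

In a three-player ergodic Markov chains game, the worst-case number of distinguishable strategies is governed by the mixing times and the numbers of actions. Its logarithm has order $\kappa_0(\kappa_1+\kappa_2)/\varepsilon^2$. When these parameters are bounded, the nonconvex Stackelberg/Nash problem can be approximated globally in randomized polynomial time, up to a shift in tolerance. Its values can be estimated in the same sense from a sample of bounded size.

Our constants are large, and we make no claim of practical speed. Theorem 5 shows that the nets have optimal exponent, but it is not a time lower bound for arbitrary algorithms. Theorem 4 returns values only. We leave open whether its running-time exponent can be reduced from $\varepsilon^{-4}$ to $\varepsilon^{-2}$.
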